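# SHARP EQUIVALENCE OF HIGH DIMENSIONAL COVARIANCE TESTING AND MEAN TESTING FOR GAUSSIAN DATA UNDER SPECTRALLY WEAK SIGNALS

Claude

*Autonomous unpublished manuscript*

This paper compares two problems indexed by the same symmetric matrix $\Delta$. One tests $\Delta=0$ from $n$ observations of $N_p(0,\mathbf I_p+\Delta)$. The other tests $\Delta=0$ when the entries of $\Delta$ are observed in independent normal noise. For $\log p=o(n)$ and any set of alternatives whose spectral norms tend uniformly to zero, the two problems are shown to have the same minimax power, up to a factor $1+o(1)$ in the sample size and an additive $o(1)$. No sparsity, rank or other structure is assumed. The same holds for testing a correlation matrix with unknown means and variances if $(\log p)^2=o(n)$. The proof rests on a non-asymptotic comparison of Kullback–Leibler divergences with optimal constants, obtained from a parabolic differential inequality and the maximum principle. Sharp results for rare and faint correlations, dense alternatives and one-factor models follow from their counterparts for means.

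*Keywords and phrases:* Covariance matrix, Detection boundary, Gaussian sequence model, Maximum principle, Minimax power, Stein kernel.

## 1. Introduction

The limits of covariance testing have been derived one class of alternatives at a time. Cai and Ma (2013) treated separation in the Frobenius norm, Arias-Castro et al. (2015) structured sets of correlated variables, and Butucea and Zgheib (2016) ellipsoids. The answers often resemble those for normal means. Perry et al. (2018) and Cai and Wu (2020) analyzed the two models side by side, for rank-one and row-sparse signals respectively.

Chen, Qiu and Zhang (2023) found that the resemblance can extend to the exact constant. Suppose that a fraction $q^{-\beta}$ of the $q=p(p-1)/2$ correlations have size $\sqrt{2r\log(q)/n}$. For $\log p=o(n^{1/3})$, they proved that Gaussian data cannot reveal these signals when $r$ is below

$$
\mathrm{DB}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le 3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}\tag{1.1}
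$$

This is the boundary of Ingster (1997) and Donoho and Jin (2004) for $q$ independent normal means. Their thresholding test attains it for $\beta>5/8-\xi/16$ when $n\asymp p^\xi$.

The agreement is surprising, because the $q$ sample correlations are computed from only $np$ numbers. A normal approximation of the whole sample covariance matrix cannot explain it. In total variation, that approximation holds if and only if $p^3=o(n)$ (Jiang and Li, 2015; Bubeck et al., 2016), and for $p>n$ the two laws are mutually singular. Bresler and Harbuzova (2025) constructed reductions between the two models below the $p^3$ barrier, but these concern sparse rank-one signals and computational thresholds.

We ask whether the agreement is special to rare and faint signals, and show that it is not. Our main findings, all for Gaussian data, are as follows.

1. If $\log p=o(n)$, covariance testing against *any* set of alternatives of vanishing spectral norm has the minimax power of the corresponding mean problem. The two differ by at most a factor $1+o(1)$ in $n$ and an additive $o(1)$ (Theorem 1). A fixed bound on the spectral norm does not suffice (Proposition 1).
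2. For all $n$ and $p$ and every finitely supported prior on matrices of spectral norm at most $\eta<1$, the divergences of the two problems bound each other up to an explicit remainder. The factors in the sample size are optimal (Theorem 2).
3. For correlation alternatives, the equivalence persists with unknown means and variances if $(\log p)^2=o(n)$ (Theorem 3). Under this growth condition, (1.1) is therefore the exact boundary for all $\beta\in(1/2,1)$ (Corollary 3).

To our knowledge, the two problems have not previously been compared with a sharp constant for general alternatives. The usual route to a sharp lower bound is a second moment calculation with a truncation designed for the prior at hand. We instead exchange the observations, one at a time, for information in the mean problem.

Interpolation with a Gaussian channel is a familiar device for mutual information (Korada and Montanari, 2011; Barbier and Macris, 2019). Testing is more demanding, since the error must be $o(1)$ even when a single observation carries a diverging amount of information about $\Delta$. We reach this accuracy by combining a Stein kernel with the Ornstein–Uhlenbeck flow, an idea due to Ledoux, Nourdin and Peccati (2015), and then applying a maximum principle.

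Section 2 states the equivalence and Section 3 the comparison of divergences. Section 4 gives applications, and Section 5 treats unknown means and variances. All proofs are in the Appendix.

## 2. Hypotheses and minimax power

### 2.1. Weak signals and the mean problem

Write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the spectral, Frobenius and Euclidean norms. Let $\mathcal B(\eta)$ be the set of symmetric $p\times p$ matrices with $\|\Delta\|\le\eta$, where $\eta<1$. For a nonempty set $\mathcal C$ of such matrices, consider

$$
H_0:\Delta=0\quad\text{vs.}\quad H_a:\Delta\in\mathcal C.\tag{2.1}
$$

In the *covariance problem*, we observe independent $X_1,\dots,X_n\sim N_p(0,\mathbf I_p+\Delta)$. Any known null covariance reduces to this case by whitening.

Let $\theta(\Delta)$ be the vector with the $d=p(p+1)/2$ coordinates $\Delta_{ij}$, $i<j$, and $\Delta_{ii}/\sqrt2$. Thus $|\theta(\Delta)|^2=\|\Delta\|_F^2/2$. In the *mean problem* with sample size $t\ge0$, we observe

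$$
Y_t\sim N_d\big(\sqrt t\,\theta(\Delta),\mathbf I_d\big).\tag{2.2}
$$

For $t=n$, this is the model obtained by treating the standardized sample covariances as independent normal variables.

Fix $\alpha\in(0,1)$. In either problem, let $\mathcal W_\alpha$ be the set of possibly randomized level $\alpha$ tests. For a set $\mathcal C$ and a prior $\pi$, define

$$
\mathrm{Pow}(\mathcal C)=\sup_{W\in\mathcal W_\alpha}\inf_{\Delta\in\mathcal C}\mathrm E_\Delta W,\qquad
\mathrm{Pow}(\pi)=\sup_{W\in\mathcal W_\alpha}\int \mathrm E_\Delta W\,d\pi(\Delta).
$$

We write $\mathrm{Pow}^{\rm cov}_n$ and $\mathrm{Pow}^{\rm mean}_t$ for the two problems. Both are nondecreasing in the sample size.

**ASSUMPTION 1.** As $n\to\infty$, $\log p=o(n)$.

**ASSUMPTION 2.** The alternatives lie in $\mathcal B(\eta_n)$, where $\eta_n\to0$.

Under Assumption 1, Assumption 2 covers matrices with a bounded number of entries of order $\sqrt{\log(p)/n}$ in each row. It also covers $k$-sparse spikes of size $O(\sqrt{k\log(p)/n})$ when $k\log p=o(n)$. It allows $\|\Delta\|_F\to\infty$.

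### 2.2. Equivalence of the two problems

**THEOREM 1.** *Under Assumptions 1 and 2, for every fixed $\epsilon\in(0,1)$,*

$$
\mathrm{Pow}^{\rm mean}_{(1-\epsilon)n}(\mathcal C)-o(1)\ \le\ \mathrm{Pow}^{\rm cov}_n(\mathcal C)\ \le\ \mathrm{Pow}^{\rm mean}_{(1+\epsilon)n}(\mathcal C)+o(1),\tag{2.3}
$$

*uniformly over all nonempty $\mathcal C\subset\mathcal B(\eta_n)$. The same inequalities hold uniformly over all priors on $\mathcal B(\eta_n)$.*

By a diagonal argument, $\epsilon$ may tend to zero sufficiently slowly. Hence every sharp detection boundary for either problem is also the boundary for the other, with the same constant. If the limiting power of the mean problem is continuous in $t/n$, the covariance problem has exactly that limiting power. The theorem concerns optimal power: the tests may depend on $\mathcal C$, and we make no claim about their computational cost.

The next result shows that Assumption 2 cannot be replaced by a fixed bound, however small.

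**PROPOSITION 1.** *Fix $\eta\in(0,1)$ and let $p=n^3$. There are $\epsilon>0$ and sets $\mathcal C_n\subset\mathcal B(\eta)$ such that $\mathrm{Pow}^{\rm cov}_n(\mathcal C_n)\to\alpha$ and $\mathrm{Pow}^{\rm mean}_{(1-\epsilon)n}(\mathcal C_n)\to1$.*

## 3. Comparison of divergences

Let $\pi$ be a finitely supported prior on $\mathcal B(\eta)$. The *divergence* of a statistic will mean the Kullback–Leibler divergence of its law when $\Delta\sim\pi$ from its law when $\Delta=0$. Denote by $K_n(\pi)$ the divergence of $(X_1,\dots,X_n)$ and by $G_t(\pi)$ that of $Y_t$.

### 3.1. A single observation

For $0\le a<1/\eta$, let $X^a\sim N_p(0,\mathbf I_p+a\Delta)$. Let $H(a)$ be its divergence, and put

$$
S(a)=\mathrm E\|\mathrm E(\Delta\mid X^a)\|_F^2 .
$$

**LEMMA 1.** *For $0<a<1/\eta$, we have $H'(a)\ge0$, $H''(a)\ge0$ and*

$$
H'(a)^2\le\tfrac12a^2S(a)H''(a).\tag{3.1}
$$

The quantity $S(a)/4$ is the rate at which an added observation of the mean problem increases the divergence. So (3.1) relates a derivative in the signal strength of one observation to a derivative in $t$. The dimension does not appear in it.

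### 3.2. The whole sample

For $x>-1$, define the decreasing function

$$
g(x)=\int_0^1\frac{2s}{1+sx}\,ds=\frac{2\{x-\log(1+x)\}}{x^2},\qquad g(0)=1 .
$$

**THEOREM 2.** *For all $n,p\ge1$, all $\eta,\epsilon\in(0,1)$ and every finitely supported prior $\pi$ on $\mathcal B(\eta)$,*

$$
K_n(\pi)\le G_{(1+\epsilon)g(-\eta)n}(\pi)+\frac{2p}{\epsilon}\,e^{-n\epsilon^2\eta^2/12},\tag{3.2}
$$

$$
G_{(1-\epsilon)g(\eta)n}(\pi)\le K_n(\pi)+\frac{p\,g(-\eta)}{\epsilon}\,e^{-n\epsilon^2/4}.\tag{3.3}
$$

Neither factor $g(\pm\eta)$ can be improved, because $K_n=G_{g(\pm\eta)n}$ for the point mass at $\pm\eta e_1e_1^{\rm T}$.

Under Assumptions 1 and 2, we may apply Theorem 2 with small fixed $\eta$ and $\epsilon$. This gives, for every fixed $s\in(0,1)$ and uniformly in $\pi$,

$$
G_{(1-s)n}(\pi)-o(1)\le K_n(\pi)\le G_{(1+s)n}(\pi)+o(1).\tag{3.4}
$$

A single divergence does not determine the power, and it can be inflated by rare events. To pass from (3.4) to Theorem 1, we first remove from the prior a part that can be detected at almost no cost in size. What remains has bounded divergence. Applying (3.4) to all its mixtures with the null then identifies the limiting law of the likelihood ratio.

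## 4. Power analysis for specific alternatives

We give two illustrations. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile.

The first concerns the class $\{\Sigma:\|\Sigma-\mathbf I_p\|_F\ge b\sqrt{p/n}\}$, whose unknown sharp constant was part of the motivation of Chen, Qiu and Zhang (2023).

**COROLLARY 1.** *Suppose $p\to\infty$ and Assumption 1 holds. For fixed $b>0$, the minimax power over this class is at most $\Phi(b^2/2-z_\alpha)+o(1)$.*

This matches the limiting power of the test in Theorem 4 of Cai and Ma (2013). For $p/n\to\gamma\in(0,\infty)$, the corresponding power envelope was obtained through a likelihood expansion by Hansen, Ploberger and Tong (2026).

The second illustration is a one-factor model. Let $\xi_1,\dots,\xi_p$ be independent draws from a fixed bounded law with mean zero and variance one. Set

$$
\Delta_{ij}=\sqrt{\lambda/(np)}\,\xi_i\xi_j\quad(i\ne j),\qquad\Delta_{ii}=0.\tag{4.1}
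$$

Let $\psi(x)$ be the Kullback–Leibler divergence of $\sqrt x\,\xi_1+Z$ from $Z$, where $Z\sim N(0,1)$ is independent of $\xi_1$. Define

$$
\lambda_c=\sup\Big\{\lambda:\sup_{x\ge0}\{\psi(\lambda x)-\lambda x^2/4\}=0\Big\},\qquad v(\lambda)=-\tfrac12\{\log(1-\lambda)+\lambda\}.
$$

El Alaoui, Krzakala and Jordan (2020, Theorem 2 and Proposition 4) solved the mean problem with $t=n$ by spin glass methods. For $\lambda<\lambda_c$, the log-likelihood ratio converges to $N(-v/2,v)$ under the null and to $N(v/2,v)$ under the alternative. For $\lambda>\lambda_c$, the hypotheses can be distinguished consistently. For sparse loadings, $\lambda_c$ can be smaller than the spectral threshold $1$.

**COROLLARY 2.** *Suppose $p\to\infty$ and $p=o(n)$. For the prior (4.1), $\mathrm{Pow}^{\rm cov}_n(\pi)$ tends to $\Phi(\sqrt{v(\lambda)}-z_\alpha)$ if $\lambda<\lambda_c$, and to $1$ if $\lambda>\lambda_c$.*

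## 5. Unknown means and variances

We now turn to the hypothesis of a diagonal covariance. Let

$$
X_k\sim N_p\big(\mu,\ D^{1/2}(\mathbf I_p+\Delta)D^{1/2}\big),
$$

where $\mu$ and the positive diagonal matrix $D$ are unknown and $\Delta$ has zero diagonal. Let $\mathrm{Pow}^{\rm cor}_n(\mathcal C)$ be the minimax power when both the level and the power must hold for all $(\mu,D)$.

**THEOREM 3.** *Suppose $(\log p)^2=o(n)$ and Assumption 2 holds. Then (2.3) holds with $\mathrm{Pow}^{\rm cor}_n$ in place of $\mathrm{Pow}^{\rm cov}_n$, uniformly over all nonempty sets $\mathcal C\subset\mathcal B(\eta_n)$ of matrices with zero diagonal. The right-hand inequality needs only Assumptions 1 and 2.*

We do not know whether the stronger growth condition is needed for the left-hand inequality.

Fix $C_1\ge1$. Let $\mathcal C(\beta,r)$ consist of all $\Delta$ for which $\mathbf I_p+\Delta$ is a correlation matrix and the following hold: there are $\lfloor q^{1-\beta}\rfloor$ nonzero entries above the diagonal, each has modulus at least $\sqrt{2r\log(q)/n}$, and each row contains at most $C_1$ nonzero entries. This is the class of Chen, Qiu and Zhang (2023) on the correlation scale, with $r$ in the role of their $r_0\tau^{-2}$.

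**COROLLARY 3.** *Let $p\to\infty$ and $\beta\in(1/2,1)$.*

*(i) If $r<\mathrm{DB}(\beta)$ and $\log p=o(n)$, then $\mathrm{Pow}^{\rm cor}_n\{\mathcal C(\beta,r)\}\to\alpha$.*

*(ii) If $r>\mathrm{DB}(\beta)$ and $(\log p)^2=o(n)$, then $\mathrm{Pow}^{\rm cor}_n\{\mathcal C(\beta,r)\}\to1$.*

For Gaussian data, the higher boundary of the thresholding test near $\beta=1/2$ is thus a property of that procedure and not of the problem.

## APPENDIX A: PROOFS

Priors are finitely supported unless stated otherwise, and $Z$ denotes an independent standard normal vector of the appropriate dimension. We use three standard facts.

The first is the chain rule. Suppose $U$ and $U'$ are independent given $\Delta$. Then the divergence of $(U,U')$ is that of $U$ plus the expected divergence of $U'$, the latter computed with the posterior given $U$ as prior.

Second, if $M$ has eigenvalues $\lambda_i>-1$, then

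$$
\mathrm{KL}\{N(0,\mathbf I_p+M)\,\|\,N(0,\mathbf I_p)\}=\tfrac14\sum_i\lambda_i^2g(\lambda_i).\tag{A.1}
$$

Third, let $F(t)$ be the divergence of $(U,Y_t)$, where $U$ and $Y_t$ are independent given $\Delta$. Then

$$
F'(t)=\tfrac14\mathrm E\|\mathrm E(\Delta\mid U,Y_t)\|_F^2,\qquad
F''(t)=\tfrac12\mathrm E\|\mathrm{Cov}(\theta\mid U,Y_t)\|_F^2,\tag{A.2}
$$

with right derivatives at $t=0$. To see this, note that $G_t$ equals $t\,\mathrm E|\theta|^2/2$ minus the mutual information of $\theta$ and $Y_t$. The first two derivatives of that mutual information are $\frac12\mathrm E\,\mathrm{tr}\,\mathrm{Cov}(\theta\mid Y_t)$ and $-\frac12\mathrm E\|\mathrm{Cov}(\theta\mid Y_t)\|_F^2$ (Guo et al., 2005; Payaró and Palomar, 2009). Now apply the chain rule. In particular, $F$ is convex and $0\le F'\le p\eta^2/4$.

### Proof of Lemma 1

Let $\phi_a$ be the density of the mixture law of $X^a$ relative to $N(0,\mathbf I_p)$. Put

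$$
\mathcal I(a)=\mathrm E|\nabla\log\phi_a(X^a)|^2,\qquad \mathcal J(a)=\mathrm E\|\nabla^2\log\phi_a(X^a)\|_F^2 .
$$

The law is a finite mixture of nondegenerate normals. Hence all derivatives of $\log\phi_a$ have polynomial growth, locally uniformly in $a$ and uniformly in the mixture weights. This justifies the differentiations and integrations by parts below, also after averaging over posteriors.

The Ornstein–Uhlenbeck semigroup carries $\phi_a$ to $\phi_{ae^{-2s}}$ in time $s$. Along this flow, $dH/ds=-\mathcal I$ and $d\mathcal I/ds=-2(\mathcal I+\mathcal J)$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). Since $d/ds=-2a\,d/da$, we get

$$
\mathcal I=2aH',\qquad\mathcal J=a\mathcal I'-\mathcal I=2a^2H''.\tag{A.3}
$$

Let $w=\nabla\log\phi_a$. Integrate by parts, first under $N(0,\mathbf I_p)$ and then conditionally on $\Delta$:

$$
\begin{aligned}
\mathcal I&=\mathrm E\{X^a\cdot w(X^a)-\operatorname{div}w(X^a)\}\\
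&=a\,\mathrm E\,\mathrm{tr}\{\Delta\,\nabla w(X^a)\}
=a\,\mathrm E\,\mathrm{tr}\{\mathrm E(\Delta\mid X^a)\,\nabla w(X^a)\}.
\end{aligned}
$$

The Cauchy–Schwarz inequality gives $\mathcal I^2\le a^2S\mathcal J$. Substituting (A.3) proves the lemma. □

### Proof of Theorem 2

Let $F(k,t)$ be the divergence of $(X_1,\dots,X_k,Y_t)$, where the components are independent given $\Delta$. Thus $F(n,0)=K_n$ and $F(0,t)=G_t$.

*Proof of (3.2).* Set

$$
t_0=(1+\epsilon)g(-\eta)n,\qquad\nu=\epsilon\eta^2/8,\qquad\kappa=2\nu(1+\epsilon/3),\qquad h(a)=\int_0^a\frac{x\,dx}{1-\eta x}.
$$

Then $h(a)=a^2g(-\eta a)/2$, $a^2h''=(h')^2$, and $h(a)\to\infty$ as $a\uparrow1/\eta$. Since $(1+\epsilon/3)(1-\epsilon/4)>1$, we also have

$$
\kappa>2\nu+2\nu\kappa/\eta^2.\tag{A.4}
$$

We show by induction on $k$ that, for all $t\ge0$,

$$
F(k,t)\le G_{t_0}+A_ke^{\nu t},\qquad A_k=(2p/\epsilon)\exp\{k\kappa h(1)-\nu t_0\}.\tag{A.5}
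$$

For $k=0$, this follows from $G_t-G_{t_0}\le p\eta^2(t-t_0)_+/4$ and $x_+\le e^{\nu x}/\nu$.

Assume (A.5) for $k$. Let $f(a,t)$ be the divergence of $(X_1,\dots,X_k,X^a,Y_t)$, where $X^a$ is a further conditionally independent observation. Then $f$ is continuous, $f(0,t)=F(k,t)$ and $f(1,t)=F(k+1,t)$.

Apply Lemma 1 to the posterior given $(X_1,\dots,X_k,Y_t)$. By the chain rule, $f_a=\mathrm EH'$ and $f_{aa}=\mathrm EH''$. By (A.2), $f_t=\mathrm ES/4$. These three derivatives are nonnegative, and (3.1) with the Cauchy–Schwarz inequality yields

$$
f_a^2\le2a^2f_tf_{aa}.\tag{A.6}
$$

On $[0,1/\eta)\times[0,\infty)$, define

$$
R(a,t)=A_k\exp\{\kappa h(a)+\nu t\},\qquad u=f-G_{t_0}-R.
$$

The induction hypothesis says that $u(0,t)\le0$. By convexity of the Kullback–Leibler divergence and (A.1),

$$
f(a,t)\le F(k,0)+pt/4+ph(a)/2 .
$$

Hence $u\to-\infty$ as $t+h(a)\to\infty$.

Suppose $u$ is positive somewhere. It then attains its maximum at a point with $a>0$ and $t\ge0$. At that point $f_a=R_a$, $f_{aa}\le R_{aa}$ and $f_t\le R_t$. So (A.6) gives

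$$
\kappa^2(h')^2\le2a^2\nu\{\kappa h''+\kappa^2(h')^2\}=2\nu\kappa(1+\kappa a^2)(h')^2.
$$

Since $h'(a)>0$ and $a<1/\eta$, this contradicts (A.4). Thus $u\le0$, and taking $a=1$ completes the induction.

Finally, take $k=n$ and $t=0$ in (A.5). The exponent in $A_n$ is

$$
-\tfrac23\epsilon\nu g(-\eta)n\le-n\epsilon^2\eta^2/12,
$$

which proves (3.2).

For the other direction, we use a second maximum principle. Its second order term is needed only for Theorem 3.

**LEMMA 2.** *Let $F(k,t)$, for $k=0,1,\dots$ and $t\ge0$, be continuous in $t$ and twice differentiable for $t>0$, with $F_t$ bounded. Suppose that, for constants $\Lambda,c_1>0$ and $c_2\ge0$,*

$$
0\le F(k+1,0)-F(k,0)\le\Lambda,\qquad F(k+1,t)-F(k,t)\ge c_1F_t(k,t)-c_2F_{tt}(k,t).
$$

*If $\kappa,\nu>0$ satisfy $e^\kappa-1<c_1\nu-c_2\nu^2$, then for all $N$ and $t$,*

$$
F(0,t)\le F(N,0)+\Lambda\kappa^{-1}e^{\nu t-\kappa N}.
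$$

*Proof.* Let $R(k,t)=\Lambda\kappa^{-1}e^{\nu t+\kappa(k-N)}$ and $u=F-F(N,0)-R$. Then $u(k,0)\le0$, and $u\to-\infty$ as $k+t\to\infty$. A positive maximum of $u$ would therefore be attained at a point with $t>0$. There

$$
F_t=\nu R,\qquad F_{tt}\le\nu^2R,\qquad F(k+1,t)-F(k,t)\le(e^\kappa-1)R,
$$

which contradicts the hypotheses. Hence $u\le0$. □

*Proof of (3.3).* Let $M=\mathrm E(\Delta\mid X_1,\dots,X_k,Y_t)$, which lies in $\mathcal B(\eta)$. The predictive law of $X_{k+1}$ has mean zero and covariance $\mathbf I_p+M$. Among laws with these moments, the normal law is the closest to $N(0,\mathbf I_p)$ in Kullback–Leibler divergence. The chain rule, (A.1) and (A.2) therefore give

$$
F(k+1,t)-F(k,t)\ge\tfrac14g(\eta)\,\mathrm E\|M\|_F^2=g(\eta)F_t(k,t).
$$

By convexity, each such increment is at most $\Lambda=pg(-\eta)/4$.

Apply Lemma 2 with $c_1=g(\eta)$, $c_2=0$, $\kappa=\epsilon/2$, $\nu=(\kappa+\kappa^2)/g(\eta)$ and $N=n$. At $t=(1-\epsilon)g(\eta)n$, we have $\nu t-\kappa n\le n(\kappa^2-\epsilon\kappa)=-n\epsilon^2/4$. This proves (3.3). □

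### From divergences to power

The next lemma removes the easily detected part of a prior.

**LEMMA 3.** *Let $V$ be a random vector whose law depends on $\Delta$. Suppose that, for each $\Delta$ in the support of $\pi$, $V$ agrees with probability at least $1-\zeta$ with a vector $\bar V$ that is a 3-Lipschitz function of a standard normal vector. Fix $\sigma\in(0,1)$ and $\delta\in(0,\alpha)$. Let $L$ be the likelihood ratio of $V^\sigma=V+\sigma Z$ for $\pi$ against the null.*

*There is a set $\mathcal G$ with the following properties. Here $\pi^\circ$ is obtained from $\pi$ by moving the mass outside $\mathcal G$ to $\Delta=0$, and $e_\pi=(1-\alpha)\pi(\mathcal G^c)$.*

*(i) Under $\pi^\circ$, the divergence of $V^\sigma$ is at most $C(\sigma,\delta)+\max_\Delta\{\zeta\,\mathrm E_\Delta(\log L)_+^2\}^{1/2}$, where the maximum is over the support of $\pi$.*

*(ii) In every experiment, $\mathrm{Pow}(\pi)\le\mathrm{Pow}(\pi^\circ)+e_\pi$.*

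*(iii) For tests based on $V$, $\mathrm{Pow}(\pi)\ge\mathrm{Pow}(\pi^\circ)+e_\pi-2\delta/\alpha-\zeta$.*

*Proof.* For integers $j\ge1$, set

$$
\tau_j(v)=\mathbb P\{\log L(v+\sigma Z)>j\},\qquad B_j=\{v:\tau_j(v)>e^{-j/2}\}.
$$

Two applications of Markov's inequality give $\mathbb P_0(V\in B_j)\le e^{-j/2}$. Choose $j_0=j_0(\delta)$ with $\sum_{j\ge j_0}e^{-j/2}\le\delta$, and define

$$
B=\bigcup_{j\ge j_0}B_j,\qquad \mathcal G=\{\Delta:\mathbb P_\Delta(\bar V\notin B)\ge\delta\}.
$$

Then

$$
\mathbb P_0(V\in B)\le\delta,\qquad\mathbb P_\Delta(V\in B)\ge1-\delta-\zeta\quad\text{for }\Delta\notin\mathcal G.\tag{A.7}
$$

A change of normal mean and the Cauchy–Schwarz inequality give the Harnack inequality

$$
\tau_j(v)^2\le\tau_j(v')\exp(|v-v'|^2/\sigma^2).
$$

Hence $\tau_j(v)\le e^{-j/8}$ whenever $\mathrm{dist}(v,B_j^c)<\sigma\sqrt j/2$.

Gaussian concentration states that $\mathbb P(Z\in A)\,\mathbb P\{\mathrm{dist}(Z,A)\ge x\}\le e^{-x^2/4}$ (Maurey, 1991). Apply it to the preimage of $B_j^c$ under the Lipschitz map. For $\Delta\in\mathcal G$ and $j\ge j_0$, we obtain

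$$
\mathbb P_\Delta\{\log L(\bar V+\sigma Z)>j\}=\mathrm E_\Delta\tau_j(\bar V)\le e^{-j/8}+\delta^{-1}e^{-\sigma^2j/144}.
$$

Sum over $j$, and use the Cauchy–Schwarz inequality on the event $V\ne\bar V$. For $\Delta\in\mathcal G$, this gives

$$
\mathrm E_\Delta(\log L)_+\le C(\sigma,\delta)+\{\zeta\,\mathrm E_\Delta(\log L)_+^2\}^{1/2}.
$$

The likelihood ratio $L^\circ$ for $\pi^\circ$ satisfies $L^\circ\le L+1$ and $\mathrm E_0\log L^\circ\le0$. Its divergence is therefore at most $\log2+\int_{\mathcal G}\mathrm E_\Delta(\log L)_+\,d\pi$, which proves (i).

Optimal tests may be taken to have size exactly $\alpha$. For such a test $W$,

$$
\int\mathrm E_\Delta W\,d\pi^\circ=\int_{\mathcal G}\mathrm E_\Delta W\,d\pi+\alpha\pi(\mathcal G^c),
$$

and (ii) follows. For (iii), take $W$ optimal for $\pi^\circ$. By (A.7), the test $\max\{(1-\delta/\alpha)W,\ \mathbb I(V\in B)\}$ has level $\alpha$ and at least the stated power. □

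**LEMMA 4.** *Let $\pi_n$ be priors with $G_{(1+\epsilon)n}(\pi_n)=O(1)$ for some fixed $\epsilon>0$. Put $\pi_{n,c}=c\pi_n+(1-c)\delta_0$, where $\delta_0$ is the point mass at zero. Consider a sequence of experiments whose divergences satisfy (3.4), in place of $K_n$, for the priors $\pi_{n,c}$ and all fixed $c,s\in(0,1)$. Then their optimal power against $\pi_n$ is $\mathrm{Pow}^{\rm mean}_n(\pi_n)+o(1)$.*

*Proof.* By convexity in the prior, $G_{(1+\epsilon)n}(\pi_{n,c})\le C$. By convexity in $t$, for $s<\epsilon$,

$$
G_{(1+s)n}(\pi_{n,c})-G_{(1-s)n}(\pi_{n,c})\le2sC/(\epsilon-s).
$$

As $s$ is arbitrary, the divergence of the given experiment under $\pi_{n,c}$ is $G_n(\pi_{n,c})+o(1)$.

Let $L_n$ and $L_n'$ be the likelihood ratios for $\pi_n$ in the given experiment and in the mean problem. Let $\Psi(x)=x\log x$ and $u=(1-c)/c$. The first divergence equals

$$
\mathrm E_0\Psi(cL_n+1-c)=c\,\mathrm E_0\Psi(L_n+u)+\log c,
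$$

and the same formula holds for the second. Hence

$$
\mathrm E_0\Psi(L_n+u)-\mathrm E_0\Psi(L'_n+u)\to0\quad\text{for every }u>0.\tag{A.8}
$$

Both likelihood ratios have null mean one, so they are tight. Take any subsequence along which they have null limits $L$ and $L'$ in distribution. The function $\Psi(x+u)-\Psi(x+1)$ grows only logarithmically in $x$, so its expectations converge along the subsequence. By (A.8), this function has the same expectation at $L$ as at $L'$.

Differentiating twice in $u$ gives $\mathrm E(L+u)^{-1}=\mathrm E(L'+u)^{-1}$ for all $u>0$. By uniqueness of Stieltjes transforms, $L$ and $L'$ have the same law.

By the Neyman–Pearson lemma, the optimal power is

$$
\min_{0\le x\le1/\alpha}\{\alpha x+1-\mathrm E_0\min(L_n,x)\}.
$$

This expression is continuous under convergence in distribution. So the two powers have the same limit along every such subsequence. □

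### Proof of Theorem 1

The set $\mathcal W_\alpha$ is convex and weak-* compact in $L^\infty(\mathbb P_0)$, and $W\mapsto\mathrm E_\Delta W$ is linear and continuous. By the minimax theorem (Sion, 1958), $\mathrm{Pow}(\mathcal C)$ is the infimum of $\mathrm{Pow}(\pi)$ over finitely supported priors on $\mathcal C$.

A general prior can be discretized, since for fixed $n$ and $p$ the laws are uniformly continuous in $\Delta$ in total variation. It therefore suffices to prove (2.3) for an arbitrary sequence of finitely supported priors $\pi=\pi_n$. Fix $\delta\in(0,\alpha)$.

*Right-hand inequality.* Apply Lemma 3 to $V=Y_{(1+\epsilon)n}$, with $\zeta=0$ and $1+\sigma^2=(1+\epsilon)/(1+\epsilon/2)$. After rescaling, $V^\sigma$ is distributed as $Y_{(1+\epsilon/2)n}$. So $G_{(1+\epsilon/2)n}(\pi^\circ)=O(1)$. Lemma 3(ii), Lemma 4, monotonicity in $t$ and Lemma 3(iii) now give

$$
\begin{aligned}
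\mathrm{Pow}^{\rm cov}_n(\pi)&\le\mathrm{Pow}^{\rm cov}_n(\pi^\circ)+e_\pi
=\mathrm{Pow}^{\rm mean}_n(\pi^\circ)+e_\pi+o(1)\\
&\le\mathrm{Pow}^{\rm mean}_{(1+\epsilon)n}(\pi)+2\delta/\alpha+o(1).
\end{aligned}
$$

*Left-hand inequality.* Apply Lemma 3 to $V=(X_1,\dots,X_n)$, again with $\zeta=0$. After rescaling, $V^\sigma$ is a sample from $N\{0,\mathbf I_p+\Delta/(1+\sigma^2)\}$. In the mean problem, dividing $\Delta$ by $1+\sigma^2$ amounts to dividing $t$ by $(1+\sigma^2)^2$. For small fixed $\sigma$, Lemma 3(i) and (3.4) thus yield

$$
G_{(1-\epsilon/2)n}(\pi^\circ)=O(1).\tag{A.9}
$$

Consequently, Lemma 4 applies at the sample size $n'=\lceil(1-\epsilon)n\rceil$, and

$$
\begin{aligned}
\mathrm{Pow}^{\rm mean}_{(1-\epsilon)n}(\pi)&\le\mathrm{Pow}^{\rm mean}_{n'}(\pi^\circ)+e_\pi
=\mathrm{Pow}^{\rm cov}_{n'}(\pi^\circ)+e_\pi+o(1)\\
&\le\mathrm{Pow}^{\rm cov}_n(\pi)+2\delta/\alpha+o(1).
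\end{aligned}\tag{A.10}
$$

Let $n\to\infty$ and then $\delta\to0$. □

### Proof of Theorem 3

The right-hand inequality follows from $\mathrm{Pow}^{\rm cor}_n\le\mathrm{Pow}^{\rm cov}_n$. We prove the left-hand one.

An orthogonal transformation of the sample gives $n-1$ independent centered observations. Form $N=\lfloor(n-1)/\ell\rfloor$ blocks of size $\ell=\lceil16\log(np)\rceil$. The growth condition implies $N\ell/n\to1$ and $N/\log(np)\to\infty$.

Within a block, let $x_j\in\mathbb R^\ell$ contain the values of the $j$th variable, and set $v_j=\sqrt\ell\,x_j/|x_j|$. Let $V$ collect these vectors over all variables and blocks. Its law depends only on $\Delta$, so we may take $D=\mathbf I_p$. By the minimax theorem, it suffices to bound the power of tests based on $V$ against finitely supported priors.

*Step 1: the information in one block.* Fix $\sigma\in(0,1/3)$, and write $v_j^\sigma=v_j+\sigma z_j$ for the components of $V^\sigma$. Let $F(k,t)$ be the divergence of the first $k$ blocks of $V^\sigma$ together with $Y_t$. Given these data, let $M$ be the posterior mean of $\Delta$ and $\Gamma_{ij}$ the posterior variance of $\Delta_{ij}$. By (A.2),

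$$
\mathrm E\|M\|_F^2=4F_t,\qquad\mathrm E\sum_{i\ne j}\Gamma_{ij}^2\le4F_{tt}.\tag{A.11}
$$

Put $\omega=\mathrm E|x_j|/\sqrt\ell$, which tends to one, and $\varsigma=\omega^{-2}+\sigma^2$. On block $k+1$, define

$$
T=\frac1{2\varsigma}\sum_{i\ne j}M_{ij}\,v_i^\sigma\cdot v_j^\sigma .
$$

Under the null, the vectors $y_j=x_j/\omega+\sigma z_j$ are independent $N(0,\varsigma\mathbf I_\ell)$. Given all $v_j$ and $z_j$, they remain independent and have means $v_j^\sigma$. Jensen's inequality and the zero diagonal of $M$ give, for fixed $M$,

$$
\log\mathrm E_0e^T\le-\tfrac\ell2\log\det(\mathbf I_p-M)\le\tfrac\ell4g(-\eta_n)\|M\|_F^2.\tag{A.12}
$$

The map $x_j\mapsto v_j$ is odd, and its projection on linear functions is $\omega x_j$. Its Hermite expansion shows that

$$
\mathrm E_\Delta(v_i^\sigma\cdot v_j^\sigma)=\ell\sum_{m\text{ odd}}a_m\Delta_{ij}^m,\qquad a_m\ge0,\quad\sum_m a_m=1,\quad a_1=\omega^2 .
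$$

The terms with $m\ge3$ contribute at most $\ell\eta_n\Delta_{ij}^2$ in modulus. The predictive mean of $T$ is therefore at least

$$
\frac\ell{2\varsigma}\Big\{\omega^2\|M\|_F^2-\eta_n\sum_{i\ne j}|M_{ij}|(M_{ij}^2+\Gamma_{ij})\Big\}
\ge\frac\ell{2\varsigma}\Big\{(\omega^2-2\eta_n)\|M\|_F^2-\frac{\eta_n}2\sum_{i\ne j}\Gamma_{ij}^2\Big\}.
$$

Now use the variational bound $\mathrm{KL}(Q\|\mathbb P_0)\ge\mathrm E_QT-\log\mathrm E_0e^T$, together with (A.11) and (A.12). Since $2/(1+\sigma^2)-1\ge1-2\sigma^2$, we obtain for large $n$

$$
F(k+1,t)-F(k,t)\ge\ell(1-3\sigma^2)F_t-\ell F_{tt}.
$$

Let $K_k^\sigma=F(k,0)$. Apply Lemma 2 with $c_1=\ell(1-3\sigma^2)$, $c_2=\ell$, $\kappa=\sigma^2$ and $\nu=(\kappa+\kappa^2)/c_1$. Its condition holds for large $n$ because $c_2\nu^2\to0$, and data processing allows $\Lambda=\ell p$. The result is

$$
G_{(1-5\sigma^2)\ell k}(\pi)\le K_k^\sigma(\pi)+\ell p\,\sigma^{-2}e^{-\sigma^4k}.\tag{A.13}
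$$

The last term is $o(1)$ whenever $k$ is of the order of $N$.

*Step 2: removing the detectable part.* Define $\bar V$ through

$$
\bar v_j=\sqrt\ell\,x_j/\max(|x_j|,\sqrt\ell/2).
$$

This is twice the projection of $x_j$ onto a ball. So $\bar V$ is a $2\sqrt2$-Lipschitz function of a standard normal vector. The Chernoff bound $\mathbb P(\chi^2_\ell<\ell/4)\le e^{-\ell/4}$ allows $\zeta=(np)^{-3}$ in Lemma 3.

Since $|V|^2=N\ell p\le np$ is constant, $\log L(y)\le2\sigma^{-2}\sqrt{np}\,|y|$. Therefore

$$
\zeta\,\mathrm E_\Delta(\log L)_+^2\le8\sigma^{-4}/(np),
$$

and Lemma 3(i) gives $K_N^\sigma(\pi^\circ)=O(1)$. With $\sigma^2=\epsilon/12$, inequality (A.13) now gives (A.9).

*Step 3: conclusion.* Take $k=\lceil(1-\epsilon)n/\ell\rceil$ and $n'=\ell k$. Let $K^0_k$ be the divergence of the first $k$ blocks of $V$. By data processing, $K_k^{\sigma'}\le K_k^0\le K_{n'}$ for every $\sigma'>0$.

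Use (A.13) with arbitrarily small $\sigma'$ on the left, and (3.4) on the right. This shows that $K_k^0$ satisfies (3.4) at the sample size $n'$. Hence Lemma 4 applies to these $k$ blocks. The chain (A.10) then holds for tests based on $V$, with an additional term $\zeta=o(1)$. □

### Proof of Proposition 1

Since $g(\eta)<1$, we can choose constants with

$$
\eta^2g(\eta)/4<\gamma'<\gamma<(1-\epsilon)\eta^2/4.
$$

By a union bound for random directions, $\mathbb R^p$ contains $N=\lceil e^{\gamma n}\rceil$ unit vectors $u_i$ with $\max_{i\ne j}|u_i\cdot u_j|=O(1/n)$. Let $\mathcal C_n=\{\eta u_iu_i^{\rm T}:i\le N\}$.

In the mean problem, each alternative has length $\eta\sqrt{(1-\epsilon)n/2}$. This exceeds $\sqrt{2\log N}$ by a fixed factor, so the maximum of the $N$ projections gives a consistent test.

In the covariance problem, let $L_i$ be the $i$th likelihood ratio, and put

$$
\tilde L=N^{-1}\sum_iL_i\,\mathbb I(L_i\le e^{\gamma'n}).
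$$

By (A.1) and the law of large numbers under each alternative, $\mathrm E_0\tilde L\to1$. For $i\ne j$,

$$
\mathrm E_0L_iL_j=\{1-\eta^2(u_i\cdot u_j)^2\}^{-n/2}\to1
$$

uniformly. Hence $\mathrm E_0\tilde L^2\le e^{\gamma'n}/N+1+o(1)\to1$. It follows that $N^{-1}\sum_iL_i\to1$ in $L^1$, so the power tends to $\alpha$. □

### Proofs of the corollaries

*Corollary 1.* Let $\Delta$ be uniform on the Frobenius sphere of radius $b\sqrt{p/n}$. It is a normalized matrix from the Gaussian orthogonal ensemble, so $\|\Delta\|\le3b/\sqrt n$ with probability tending to one. Conditioning on this event changes the power of the mean problem by $o(1)$.

For the unconditioned prior and $t=(1+\epsilon)n$, the optimal test is the chi-square test. It has $d$ degrees of freedom and noncentrality $(1+\epsilon)b^2p/2$, so its power tends to $\Phi\{(1+\epsilon)b^2/2-z_\alpha\}$. Apply Theorem 1 to the conditioned prior and let $\epsilon\to0$. □

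*Corollary 2.* Under (4.1), $\|\Delta\|=O(\sqrt{p/n})\to0$. Changing $t$ from $n$ to $(1\pm\epsilon)n$ replaces $\lambda$ by $(1\pm\epsilon)\lambda$. Apply Theorem 1 and the quoted results of El Alaoui et al. (2020), and let $\epsilon\to0$. □

*Corollary 3.* For (i), choose $r<r'<\mathrm{DB}(\beta)$. Place correlations $\sqrt{4r'\log(p)/n}$ on a uniformly random matching with $\lfloor q^{1-\beta}\rfloor$ edges. Chen, Qiu and Zhang (2023, proof of Theorem 1) show that this mixture approaches the null in total variation when $\log p=o(n^{1/3})$.

Use their result with sample size $p$, and apply the left-hand inequality of Theorem 1. In the mean problem, a random matching of means $\sqrt{4(1-\epsilon)r'\log p}$ is then asymptotically undetectable. This statement no longer involves $n$. For small $\epsilon$, these means exceed $\sqrt{2(1+\epsilon)r\log q}$. The right-hand inequality of Theorem 1, at the given $n$, proves (i).

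For (ii), consider the test that rejects when some sample correlation exceeds $3\sqrt{\log(p)/n}$ in modulus. Its size tends to zero. Its power tends to one uniformly over the alternatives with some $|\Delta_{ij}|>4\sqrt{\log(p)/n}$.

The remaining alternatives satisfy $\|\Delta\|\le4C_1\sqrt{\log(p)/n}\to0$. If $(1-\epsilon)r>\mathrm{DB}(\beta)$, their mean problem at $t=(1-\epsilon)n$ has minimax power tending to one (Ingster, 1997; Donoho and Jin, 2004). Apply Theorem 3 at level $\alpha/2$ and combine the two tests. □

## REFERENCES

Arias-Castro, E., Bubeck, S. and Lugosi, G. (2015). Detecting positive correlations in a multivariate sample. *Bernoulli*, **21**, 209–241.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, **174**, 1133–1185.

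Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, **49**, 503–532.

Butucea, C. and Zgheib, R. (2016). Sharp minimax tests for large covariance matrices and adaptation. *Electronic Journal of Statistics*, **10**, 1927–1972.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, **19**, 2359–2388.

Cai, T. T. and Wu, Y. (2020). Statistical and computational limits for sparse matrix detection. *The Annals of Statistics*, **48**, 1593–1614.

Chen, S. X., Qiu, Y. and Zhang, S. (2023). Sharp optimality for high dimensional covariance testing under sparse signals. *The Annals of Statistics*, **51**, 1921–1945.

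Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, **32**, 962–994.

El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. *The Annals of Statistics*, **48**, 863–885. Results are numbered as in arXiv:1806.09588.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, **51**, 1261–1282.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, **6**, 47–69.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, **28**, 804–847.

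Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, **57**, 2440–2450.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, **25**, 256–306.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis*, **1**, 188–197.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, **55**, 3613–3628.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *The Annals of Statistics*, **46**, 2416–2451.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, **8**, 171–176.
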